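# Optimal convergence rates for smooth functionals of a regression with unknown design

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper finds the best possible convergence rate, up to a constant, for each functional in a general class of functionals of a conditional expectation. The conditional expectation has known Hölder smoothness $s$, and the errors have bounded conditional fourth moments. The distribution of the $r$ regressors on a cube is unknown, apart from a lower bound on its density. The functional may be linear and continuous in derivatives of order below $s$, or nonlinear with a Lipschitz derivative in the supremum norm. Nonlinear functionals of $d$ derivatives are covered when $s>2d+r/2$. Wherever the derivative of the functional is nonzero, the local minimax rate is a modulus of continuity of that derivative, in which small changes in the regression are discounted exponentially. Locally uniform $\sqrt n$-consistency is then possible if and only if the derivative is mean-square continuous and $s\ge r/2$. For such a derivative and $s<r/2$ the rate is exactly $(n\log n)^{-s/r}$. It is attained by using a series with more terms than observations.

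*Key words*: Nonparametric estimation; Series estimation; Minimax rates; Nonlinear functionals; Modulus of continuity

*JEL classification*: C13; C14; C21

## 1. Introduction

A nonparametric regression is often only a step towards a number of economic interest. For example, a demand function may be estimated in order to measure consumer surplus (Hausman and Newey, 1995). Such a number has the form $a(g_0)$, where $g_0(x)=\mathrm E[y|x]$ and $a$ is a known functional. The basic question is how precisely it can be estimated.

Newey (1997) studied this question for series estimators. He assumed that $g_0$ has $s$ derivatives, that the $r$ regressors have a density bounded away from zero on a rectangle, and that $a$ is linear or has a Lipschitz derivative in a supremum norm. He bounded the convergence rate and left open when the bound is sharp. He also obtained $\sqrt n$-consistency from mean-square continuity of the derivative, requiring $s>2r$ for nonlinear functionals of splines. Belloni et al. (2015) and Chen and Christensen (2015) weakened the side conditions. Newey and Robins (2018) and Chang and Kuchibhotla (2026) reduce remainder terms by sample splitting and debiasing. Chen and Gao (2025) obtain optimal rates for integrals over submanifolds. These results do not identify the optimal rate for a general functional in Newey's model.

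This paper identifies that rate, for every $s>0$ when the functional is linear or is smooth in the ordinary supremum norm. For nonlinear functionals of $d\ge1$ derivatives it does so when $s>2d+r/2$. Let $D\ne0$ be the derivative of $a$ and let $\|h\|_s$ be the Hölder norm. The rate is

$$\rho_n(D)=\sup\Big\{D(h):\ \|h\|_s\le1,\ \int\Phi_n(h(x))\,dx\le1\Big\},\qquad \Phi_n(t)=nt^2\exp\Big(-\frac1{n|t|^{r/s}}\Big),\tag{1}$$

with $\Phi_n(0)=0$. The upper and lower bounds agree up to a constant, and the same formula covers $\sqrt n$-consistent and slower cases.

Without the exponential factor, Eq. (1) is the modulus of Donoho and Liu (1991), which gives the rate for linear functionals in Gaussian white noise. The extra factor is the cost of not knowing the distribution of $x$, which will be called the design. A second feature of Eq. (1) is that only the first derivative of $a$ appears. This fails for a known design, where a quadratic functional can be much harder to estimate than its linearization.

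The importance of an unknown design was stressed by Robins et al. (2008). Aronow and Lopatto (2026) study it for estimation of an error variance. For certain functionals of two nuisance functions, Robins et al. (2009) show that $\sqrt n$-consistency requires their smoothness indices to add up to at least $r/2$. Setting one index to zero suggests the threshold found here. It also suggests the rate $n^{-2s/(2s+r)}$ below the threshold, which turns out to be unattainable in the present model.

Several of the methods have earlier sources. The weights for a linear functional come from a hardest perturbation, as in Donoho (1994). Extrapolation by weighting cell counts goes back to Good and Toulmin (1956). The resulting gain from $n$ to $n\log n$, and lower bounds from Poisson mixtures with matched moments, appear in Orlitsky et al. (2016) and Wu and Yang (2019). Zeng et al. (2024) use such lower bounds for treatment effects with discrete covariates. The contribution here is the modulus (1), together with an estimator and a lower bound that match it for each functional.

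Section 2 states the main result and Section 3 describes the estimator. Sections 4 and 5 evaluate the rate in leading cases. Section 6 considers densities that are also bounded above.

## 2. Convergence rates

Let $\mathscr X=[0,1]^r$, let $|x|$ be the maximum norm, and let $\alpha=s/r$. Let $m$ be the largest integer strictly below $s$. Define

$$|g|_d=\max_{|\lambda|\le d}\sup_{x\in\mathscr X}|\partial^\lambda g(x)|,\qquad \|g\|_s=|g|_m+\max_{|\lambda|=m}\sup_{x\ne z}\frac{|\partial^\lambda g(x)-\partial^\lambda g(z)|}{|x-z|^{s-m}},$$

where $|\lambda|$ is the order of the partial derivative. Fix constants $0<b<1$ and $B>0$.

*Assumption 1.* The observations $(y_i,x_i)$, $i\le n$, are i.i.d. with $x_i\in\mathscr X$, and $\Pr(x\in S)\ge b\,\mathrm{vol}(S)$ for all Borel $S\subset\mathscr X$.

This holds when $x$ has a density of at least $b$. It also allows mass points, although the lower bounds will use only designs with densities.

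*Assumption 2.* $\|g_0\|_s<B$ and $\mathrm E[\{y-g_0(x)\}^4|x]\le B$.

The next condition concerns the functional. For a linear functional $D$ let $\|D\|=\sup\{D(h):|h|_d\le1\}$.

*Assumption 3.* The functional $a$ is real valued, $d$ is an integer with $0\le d<s$, and one of the following holds.

(a) $a$ is linear and $\|a\|<\infty$. In this case let $D_g=a$.

(b) Either $d=0$ or $s>2d+r/2$. On a fixed ball $\{g:|g-g_*|_d<2R\}$ of $d$ times continuously differentiable functions, $a$ has a Fréchet derivative $D_g$ with $\|D_g-D_{g'}\|\le\Lambda|g-g'|_d$. Also $|g_0-g_*|_d<R$.

The smoothness required of $a$ is that of Newey (1997, Assumption 5). His leading example is approximate consumer surplus,

$$a(g)=\int_{p_0}^{p_1}\exp\{g(\ln p,\bar x_2)\}\,dp,\tag{2}$$

where $g$ is log demand and $\bar x_2$ is a fixed log income. It satisfies (b) with $d=0$ on every ball, so that the last restriction in (b) need not bind.

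Let $\mathscr P$ be the set of distributions satisfying Assumptions 1–3 with fixed constants. Let $\bar g$ be the conditional expectation of a member of $\mathscr P$. Define

$$\tau_n=n^{-1/(2s+r)},\qquad \gamma_n=\max\{n^{-1/2},(n\log n)^{-\alpha}\},$$

and let $\mathscr P_n(\bar g)$ consist of the members of $\mathscr P$ with $|g_0-\bar g|_d\le\tau_n^{s-d}$. This neighborhood shrinks in the regression function and leaves the design unrestricted beyond Assumption 1.

*Theorem 1. Under Assumptions 1–3, the estimator $\hat\theta$ of Section 3 satisfies*

$$\hat\theta-a(g_0)=O_p\big(\rho_n(D_{g_0})+\gamma_n\big)\quad\text{uniformly over }\mathscr P.\tag{3}$$

*If $D=D_{\bar g}\neq0$, then $\hat\theta-a(g_0)=O_p(\rho_n(D))$ uniformly over $\mathscr P_n(\bar g)$. In that case there is also $c>0$ such that, for all large $n$ and every estimator $\tilde\theta$, randomized or not,*

$$\sup_{\mathscr P_n(\bar g)}\Pr\big(|\tilde\theta-a(g_0)|\ge c\rho_n(D)\big)\ge1/3.\tag{4}$$

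Thus one estimator is rate optimal at every point where the derivative is nonzero. It uses $s$, but not $b$, $B$ or $\bar g$. The lower bound holds even when the errors are normal with a known variance.

The form of $\Phi_n$ can be explained as follows. A change of size $t$ in $g_0$ can be built from bumps on cells of volume $t^{1/\alpha}$, so there are $L=1/(nt^{1/\alpha})$ cells per observation. When $L$ is large most cells are empty. The design can then conceal the change by placing more probability on bumps of the opposite sign. The fraction of the usual information $nt^2$ that remains is exponentially small in $L$.

To compare Eq. (1) with the Donoho–Liu modulus, let

$$\omega_n(D)=\sup\Big\{D(h):\|h\|_s\le1,\ n\int h^2\le1\Big\}.$$

*Theorem 2. If $D\ne0$ is linear, $\|D\|<\infty$ and $d<s$, then $\rho_n(D)\ge\max\{\omega_n(D),c\gamma_n\}$ for some $c>0$ and all $n\geq3$. If $d=0$, then for a constant $C$ depending only on $s$ and $r$, and every $L\ge1$,*

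$$\rho_n(D)\le C\{e^{L/2}\omega_n(D)+(nL)^{-\alpha}\|D\|\}.$$

The first conclusion gives a floor $\gamma_n$ that is common to all functionals with a nonzero derivative. It explains why nonlinearity does not affect the rate. For $d=0$ the error from linearizing around a preliminary estimator will be shown to be $O_p(\tau_n^{2s})$, and $\tau_n^{2s}=O(\gamma_n)$ for every $s$. The two have the same order at $s=r/2$, so the proof must avoid the logarithm that appears in uniform convergence rates.

## 3. The estimator

The construction has three steps. The first is a piecewise polynomial estimator of $g_0$ with more cells than observations.

Let $p(x)$ be the vector of the $M$ monomials of degree at most $m$. Choose $M$ interior points of $\mathscr X$ at which these vectors are linearly independent. Surround them by disjoint closed interior cubes $S_1,\dots,S_M$, so small that every matrix with $k$th column in the convex hull of $p(S_k)$ is nonsingular. By compactness the inverses are bounded. For each $j\ge0$ partition $\mathscr X$ into $2^{jr}$ equal cubes, called cells of level $j$. The rescaled copies of $S_1,\dots,S_M$ in a cell will be called its subcells.

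From the second half of the data take two disjoint subsamples, with sizes that are independent Poisson variables of mean $n/8$. Even levels use one subsample and odd levels use the other. For a cell $A$ let $N_{A1},\dots,N_{AM}$ be the counts in its subcells. If all are positive, select one observation from each subcell and interpolate the $y$ values by a polynomial of degree at most $m$. Let $\hat p_A$ be the average over all selections. Otherwise let $\hat p_A=0$.

Fix an integer $q>\alpha$ and let $\kappa=1/(64Mq^2)$. For $L\ge1$ define coefficients $c_N$ and weights $U_A$ by

$$\sum_{N=0}^\infty c_N\frac{\mu^N}{N!}=\left(\frac{\sin\sqrt{\kappa L\mu}}{\sqrt{\kappa L\mu}}\right)^{2q},\qquad U_A=\prod_{k=1}^M(1-c_{N_{Ak}}).\tag{5}$$

Since $c_0=1$, the weight is zero when a subcell is empty. Let $J$ be the smallest integer with $2^{Jr}\ge nL$. With the subscript $j$ denoting the cell of level $j$ that contains $x$, define

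$$\hat g_L(x)=U_0\hat p_0(x)+\sum_{j=1}^JU_{j-1}U_j\{\hat p_j(x)-\hat p_{j-1}(x)\}.\tag{6}$$

For $0<L<1$ let $\hat g_L=\hat g_1$.

The second step estimates a linear functional $D\ne0$. Let $\Psi(t)=\int_0^{|t|}\Phi_n(u)u^{-1}du$, and let $h_D$ maximize $D(h)-\rho_n(D)\int\Psi(h)$ over $\|h\|_s\le1$. Define

$$v_D(x)=\rho_n(D)\Psi'(h_D(x)),\qquad L_D(x)=\frac1{n|h_D(x)|^{1/\alpha}},\qquad T(D)=\int v_D(x)\hat g_{L_D(x)}(x)\,dx.\tag{7}$$

The integrand is taken to be zero where $h_D(x)=0$, and $T(0)=0$. Thus the functional determines how many terms are used near each point.

*Theorem 3. Under Assumptions 1 and 2, for the Poisson subsamples and any measurable $v(x)$ and $L(x)>0$ that make the right side finite,*

$$\mathrm E\Big[\int v(x)\{\hat g_{L(x)}(x)-g_0(x)\}dx\Big]^2\le C\Big\{\int|v|(nL)^{-\alpha}dx\Big\}^2+\frac Cn\int v^2e^Ldx.$$

*Also, $\mathrm E[T(D)-D(g_0)]^2\le C\rho_n(D)^2$ for every linear $D$ with $\|D\|<\infty$ and $d<s$. The constant does not depend on $v$, $L$, $D$ or $n$.*

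The estimator therefore has the bias of a series with $nL$ terms, at the cost of a factor $e^L$ in the variance.

The third step is needed only for nonlinear functionals. Use the first half of the data and the level $j$ with $\tau_n/2<2^{-j}\le\tau_n$. In each cell let $\tilde p_A$ be the polynomial of degree at most $m$ whose sample mean in every subcell equals that of $y1(|y|\le\tau_n^{-s/2})$. Let $\chi_A\ge0$ be a smooth partition of unity, with $\chi_A$ zero outside the concentric triple of $A$ and $|\chi_A|_k\le C_k\tau_n^{-k}$. Define

$$\tilde g=\sum_A\chi_A\tilde p_A,\qquad \tilde D=D_{\tilde g},\qquad \hat\theta=a(\tilde g)-\tilde D(\tilde g)+T(\tilde D).\tag{8}$$

For linear $a$, simply let $\hat\theta=T(a)$. If the Poisson sizes exceed the available data, or a term in Eq. (8) is undefined, let $\hat\theta=0$. The probability of these events goes to zero uniformly.

## 4. $\sqrt n$-Consistency

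For the rest of the text let $D=D_{\bar g}\ne0$. The following is the mean-square continuity condition.

*Assumption 4.* There is $v(x)$ with $\int v^2dx<\infty$ such that $D(g)=\int vg\,dx$.

Conditions of this kind are necessary for regular estimation (van der Vaart, 1991). Newey (1997) showed that they are sufficient for series estimators when $g_0$ is smooth enough. The next result gives the exact amount of smoothness needed.

*Theorem 4. Under Assumptions 1–3 with $D\ne0$, an estimator that is $\sqrt n$-consistent uniformly over $\mathscr P_n(\bar g)$ exists if and only if Assumption 4 holds and $s\ge r/2$. If Assumption 4 holds and $s<r/2$, then $\rho_n(D)\asymp(n\log n)^{-s/r}$.*

One example is the average of the surplus in Eq. (2) over income, with a bounded weight. Here $r=2$, so $\sqrt n$-consistency is possible exactly when $s\ge1$. A Lipschitz demand function is enough, whereas the spline result of Newey (1997) requires $s>4$.

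Another example is a weighted average derivative, $a(g)=-\int g\,(\partial w/\partial x_1)\,dx$, for a known smooth weight $w$ that vanishes on the boundary. With six regressors and $s=2$ the best rate is $(n\log n)^{-1/3}$, however smooth $w$ is. By Theorem 3 it is attained by $a(\hat g_L)$ with $L$ a small multiple of $\log n$.

It is also instructive to compare $\int g$ with $\int g^2$. For a known uniform design the first is estimated at rate $n^{-1/2}$ by the sample mean. The second has a threshold at $s=r/4$, of the kind found by Bickel and Ritov (1988). For an unknown design and $\bar g\ne0$, both have the rate $\gamma_n$.

## 5. Integrals over lower dimensional sets

When $d=0$ the derivative $D$ is a finite signed measure. Let $|D|$ be its variation. The next condition says that $D$ is spread over a set of dimension $k$.

*Assumption 5.* $d=0$, and there are $k\in[0,r]$ and $C$ such that, for $0<u\le1$, every cube of radius $u$ has $|D|$-measure at most $Cu^k$, and the $u$-neighborhood of the support of $D$ has volume at most $Cu^{r-k}$.

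This covers integrals of smooth transformations of $g$ over a known compact smooth $k$-dimensional manifold. The number $k$ need not be an integer.

*Theorem 5. If $D\ne0$ satisfies Assumption 5, then*

$$\rho_n(D)\asymp\begin{cases}n^{-s/(2s+r-k)},&s\ge k/2,\\ (n\log n)^{-s/r},&s<k/2.\end{cases}$$

*For any finite signed measure $D$, $\rho_n(D)\asymp n^{-s/(2s+r)}$ if $D$ has an atom, and $\rho_n(D)=o(n^{-s/(2s+r)})$ otherwise.*

The first rate is the one obtained by Chen and Gao (2025) for submanifolds. Theorem 5 shows that it holds uniformly over designs exactly when $s\ge k/2$. Below that level the dimension of the set no longer matters. For consumer surplus at a fixed income, $r=2$ and $k=1$, so the rate is $n^{-s/(2s+1)}$ whenever $s\ge1/2$.

For $d=0$, the bound in Newey (1997) treats every functional as if it were as hard as evaluation at a point. The last statement settles the minimax version of his question about sharpness in that case. A functional is that hard only when its derivative has an atom.

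## 6. Bounded densities

Many papers assume that the density is also bounded above. The upper bounds of Theorem 1 still apply, and little is gained from the extra assumption.

*Theorem 6. Suppose Assumptions 1–3 hold with $d=0$ and $D\ne0$, and restrict $\mathscr P_n(\bar g)$ to designs with a density between $b$ and $1/b$. If $s\ge r/2$, then Eq. (4) continues to hold. If $s<r/2$, it holds with $n^{-\beta}\rho_n(D)$ in place of $\rho_n(D)$, for every $\beta>0$.*

In particular, for $d=0$ the criterion for $\sqrt n$-consistency and the powers of $n$ in Theorems 4 and 5 are unchanged. The exact factor multiplying $n^{-s/r}$ is not determined for this smaller model.

## 7. Conclusion

Under Assumptions 1–3, the optimal rate for a functional with a nonzero derivative is given by the single formula (1). The rate is a worst case over designs, and faster rates may be possible when the design is known to be smooth. The estimator requires knowledge of $s$, and neither its constants nor its limiting distribution have been studied. Other cases left open are a zero derivative, nonlinear functionals with $d\ge1$ and $s\le2d+r/2$, and additive or partially linear restrictions.

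## Appendix. Proofs of Theorems

The letters $c$ and $C$ stand for positive constants that do not depend on $n$ or on the member of $\mathscr P$. Write $\tau=\tau_n$ and $\delta=\tau^s$, so that $n\tau^r=\delta^{-2}$. Call $h$ feasible if it satisfies the constraints in Eq. (1). The function $\Phi_n$ is increasing in $|t|$, with $\Phi_n(t)\le nt^2$ and $\Phi_n(ut)\le u^2\Phi_n(t)$ for $|u|\le1$.

For $z\in\mathscr X$ and $0<u\le1$, let $Q(z,u)=\{x\in\mathscr X:|x-z|\le u\}$. This is a box with sides between $u$ and $2u$. Theorems 2 and 3 are proved first, because they are used for Theorem 1.

*Lemma A.1. For each $\eta>0$ there is $C=C(s,r,\eta)$ such that every feasible $h$ is a finite sum $\sum_jh_j$, where $h_j$ vanishes outside a box $Q_j=Q(z_j,t_j)$ and:*

*(i) $t_j\le C\tau$, and the boxes can be divided into at most $C$ families of disjoint boxes;*

*(ii) $|h_j|_k\le Ct_j^{s-k}$ for $k\le m$, and $\|\sum_j\zeta_jh_j\|_s\le C$ whenever all $|\zeta_j|\le1$;*

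*(iii) $\sum_jnt_j^{2s+r}\exp\{-\eta/(nt_j^r)\}\le C$.*

*Proof.* Let $Q=Q(z,u)$ and $H=u^s+\sup_Q|h|$. On $Q$, the derivative $\partial^\lambda h$ differs from that of the Taylor polynomial at $z$ by at most $Cu^{s-|\lambda|}$. Equivalence of norms for polynomials, after rescaling, gives for $x,x'\in Q$ and $|\lambda|\le m$

$$|\partial^\lambda h(x)|\le CHu^{-|\lambda|},\qquad |h(x)-h(x')|\le CH(|x-x'|/u)^{\min(s,1)}.\tag{A.1}$$

Suppose $|h(z)|=u^s>0$. Applying the second inequality near a maximizer of $|h|$ on $Q$ gives

$$\mathrm{vol}\{x\in Q(z,u):|h(x)|\ge u^s/2\}\ge cu^r.\tag{A.2}$$

Hence $cu^r\Phi_n(u^s/2)\le1$. If $nu^r\ge1$ this implies $nu^{2s+r}\le C$, and otherwise $u<n^{-1/r}$. In either case $u\le C\tau$.

Now define

$$\ell(x)=\max\Big\{n^{-1/(2s)},\ \sup_{z\in\mathscr X}\big(|h(z)|^{1/s}-|x-z|\big)\Big\}.$$

This function has Lipschitz constant one, $|h|\le\ell^s$, and $\ell\le\min(1,C\tau)$. If $\ell(x)>t\ge n^{-1/(2s)}$, there is $z$ with $u=|h(z)|^{1/s}>t+|x-z|$. By Eq. (A.2), a fraction at least $c$ of the cube with center $x$ and radius $2u$ lies in $\{|h|>t^s/2\}$. The weak type inequality for the Hardy–Littlewood maximal function then gives $\mathrm{vol}\{\ell>t\}\le C\,\mathrm{vol}\{|h|>t^s/2\}$. Integrating against $d\Phi_n(t^s/2)$,

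$$\int\Phi_n(\ell^s/2)\le\Phi_n(n^{-1/2}/2)+C\int\Phi_n(h)\le C.\tag{A.3}$$

The rest is a Whitney-type covering argument. Fix $\nu\le1/10$ with $2^{1/\alpha}(\nu/0.9)^r\le\eta$. Choose a maximal set of points $z_j\in\mathscr X$ for which the open cubes with centers $z_j$ and radii $t_j/8$ are disjoint, where $t_j=\nu\ell(z_j)$. The set is finite because $\ell$ is bounded below. By maximality and the Lipschitz property, the boxes $Q(z_j,t_j/3)$ cover $\mathscr X$. If $Q_i$ meets $Q_j$ then $9/11\le t_i/t_j\le11/9$, so by comparing volumes each box meets at most $C$ others. Assigning the boxes to families one at a time gives (i).

Let $\chi\ge0$ be smooth, equal to one for $|x|\le1/3$ and zero for $|x|\ge1/2$. Define

$$\chi_j(x)=\frac{\chi((x-z_j)/t_j)}{\sum_i\chi((x-z_i)/t_i)},\qquad h_j=\chi_jh.$$

Then $|\chi_j|_k\le Ct_j^{-k}$ for $k\le m+1$. On $Q_j$ we have $|h|\le Ct_j^s$, so Eq. (A.1) and the product rule give $|h_j|_k\le Ct_j^{s-k}$. They also bound the Hölder quotient of $h_j$ for two points of $Q_j$. For any other pair, either the derivatives vanish at both points, or the points are at least $t_j/2$ apart and the bound on $|h_j|_m$ applies. Thus $\|h_j\|_s\le C$. Since each point lies in at most $C$ boxes, (ii) follows.

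Finally, $\ell\ge0.9t_j/\nu$ on $Q_j$, so $\int_{Q_j}\Phi_n(\ell^s/2)\ge cnt_j^{2s+r}\exp\{-\eta/(nt_j^r)\}$. Summing and using (i) and Eq. (A.3) gives (iii). QED.

The lemma shows that every feasible $h$ has $|h|_d\le C\tau^{s-d}$. Therefore

$$|\rho_n(D)-\rho_n(D')|\le C\tau^{s-d}\|D-D'\|.\tag{A.4}$$

*Proof of Theorem 2.* The inequality $\rho_n\ge\omega_n$ follows from $\Phi_n(t)\le nt^2$. Polynomials are dense for $|\cdot|_d$, so there is a polynomial $h_0$ with $\|h_0\|_s\le1$ and $D(h_0)>0$. Using $h_0/\sqrt n$ gives $\omega_n(D)\ge c/\sqrt n$. For $t=(n\log n)^{-\alpha}$ we have $\Phi_n(t)=t^2\le1$, so $th_0$ is feasible. This proves the first conclusion.

For the second, decompose a feasible $h$ by Lemma A.1 with $\eta=1$. Let $h'$ be the sum of those $h_j$ with $nt_j^r\ge1/L$. Then $\|h'\|_s\le C$ and $n\int(h')^2\le Ce^L$, so $D(h')\le Ce^{L/2}\omega_n(D)$. Also $|h-h'|_0\le C(nL)^{-\alpha}$. QED.

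*Proof of Theorem 3.* It suffices to consider $L\ge1$. The counts in the subcells of a cell $A$ of level $j$ are independent Poisson variables with means $\mu_k\ge cn2^{-jr}$. By Eq. (5),

$$\mathrm E[c_{N_{Ak}}]=e^{-\mu_k}\big(\sin\sqrt{\kappa L\mu_k}\big/\sqrt{\kappa L\mu_k}\big)^{2q}.$$

This lies between zero and $\min\{1,(\kappa L\mu_k)^{-q}\}$. Hence $u_A=\mathrm E[U_A]$ lies in $[0,1]$, and $1-u_A\le C\{2^{jr}/(nL)\}^q$.

Given positive counts, each selection consists of independent draws from the distributions of $(y,x)$ conditional on the $M$ subcells. Therefore the conditional mean $p_A$ of $\hat p_A$ does not depend on the counts, and $\mathrm E[U_A\hat p_A]=u_Ap_A$. The interpolation weights are bounded and reproduce the Taylor polynomial of $g_0$. It follows that $|p_A-g_0|\le C2^{-js}$ and $\mathrm E[\hat p_A(x)^2]\le C$ on $A$. Adjacent levels use independent subsamples, so

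$$\mathrm E[\hat g_L]=u_0p_0+\sum_{j=1}^Ju_{j-1}u_j(p_j-p_{j-1}).$$

Compare this with $p_J=p_0+\sum_j(p_j-p_{j-1})$. Since $rq>s$,

$$|\mathrm E[\hat g_L(x)]-g_0(x)|\le C2^{-Js}+C\sum_{j=0}^J2^{-js}\Big(\frac{2^{jr}}{nL}\Big)^q\le C(nL)^{-\alpha}.\tag{A.5}$$

Next consider the variance. The Taylor coefficients of $(\sin z/z)^{2q}$ are dominated in absolute value by those of $e^{2qz}$. Hence

$$|c_N|\le\frac{N!\,(4q^2\kappa L)^N}{(2N)!}\le\frac{(4q^2\kappa L)^N}{N!}\le2^{-N}e^{L/(8M)}.$$

It follows that $|U_A|\le Ce^{L/8}$ and $|1-U_A|\le Ce^{L/8}\sum_k2^{-N_{Ak}}$. Because $\mathrm E[4^{-N_{Ak}}]=e^{-3\mu_k/4}$,

$$\mathrm E(1-U_A)^2\le Ce^{L/4}\exp(-cn2^{-jr}).$$

With the conventions $U_{-1}=1$ and $U_{J+1}=0$, summation by parts gives $\hat g_L=\sum_{j=0}^JT_j$, where $T_j=U_j(U_{j-1}-U_{j+1})\hat p_j$. The middle factor is independent of the other two. Therefore

$$\mathrm E[T_j(x)^2]\le Ce^{L/2}\exp(-cn2^{-jr}).$$

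This also holds for $j=J$, because $n2^{-Jr}\le1$.

Now let $L=L(x)$, and set $T_j(x)=0$ for $j>J$. The variable $T_j(x)$ depends only on observations in the cell of level $\max(j-1,0)$ that contains $x$. Poisson samples are independent across cells. Applying the Cauchy–Schwarz inequality in each cell,

$$\mathrm{Var}\Big(\int vT_j\Big)\le C2^{-jr}\exp(-cn2^{-jr})\int v^2e^L.$$

The sum over $j$ of the standard deviations is at most $C(n^{-1}\int v^2e^L)^{1/2}$. Sums, integrals and expectations can be interchanged because $(J+1)e^{-L/4}$ is bounded for fixed $n$. Together with Eq. (A.5), this proves the first conclusion.

For the second, write $\rho=\rho_n(D)>0$. The set $\{\|h\|_s\le1\}$ is convex and compact for $|\cdot|_d$, and $\Psi$ is strictly convex and continuously differentiable. Hence $h_D$ exists, is unique, and is continuous in $D\neq0$. Let $I=\int\Phi_n(h_D)$, so that $\int v_Dh_D=\rho I$. The first order condition is

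$$D(h)-\int v_Dh\le D(h_D)-\rho I\quad\text{for all }\|h\|_s\le1.\tag{A.6}$$

Taking $h=0$ gives $\rho I\le D(h_D)$. If $I>1$, then $h_D/\sqrt I$ is feasible and $D(h_D)\le\rho\sqrt I$, a contradiction. Thus $I\le1$ and $D(h_D)\le\rho$. Eq. (A.6) now gives $|D(g_0)-\int v_Dg_0|\le B\rho$. Since $v_D=\rho nh_De^{-L_D}$ and $(nL_D)^{-\alpha}=|h_D|$,

$$\int|v_D|(nL_D)^{-\alpha}=\rho I\le\rho,\qquad \frac1n\int v_D^2e^{L_D}=\rho^2I\le\rho^2.$$

The result follows from the first conclusion. QED.

The next lemma shows that a functional with a Lipschitz derivative responds to the pointwise size of Gaussian noise, even though the supremum of the noise is larger.

*Lemma A.2. Suppose that $a$ is Fréchet differentiable on all continuous functions on $\mathscr X$, with $\|D_g-D_{g'}\|\le|g-g'|_0$. Let $\xi=\sum_kZ_kb_k$ be a finite sum, where the $Z_k$ are independent standard normal, the $b_k$ are continuous, and $\sum_k|b_k(x)|\le t$ for all $x$. Then for an absolute constant $C$ and every $g$,*

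$$\mathrm E\|D_{g+\xi}-D_g\|\le Ct,\qquad \mathrm E|a(g+\xi)-a(g)-D_{g+\xi}(\xi)|\le Ct^2.$$

*Proof.* For vectors and matrices let $\|\cdot\|$ be the Euclidean norm. Write $\xi(z)=\sum z_kb_k$ and $\phi(z)=a(g+\xi(z))-a(g)-D_g(\xi(z))$. The gradient of $\phi$ is Lipschitz, so its Hessian $H$ exists almost everywhere. It satisfies $|w'H\tilde w|\le t^2$ for all vectors of signs $w,\tilde w$. Averaging over independent random signs,

$$|\mathrm{tr}\,H|=|\mathrm E[w'Hw]|\le t^2,\qquad\|H\|^2=\mathrm E(w'H\tilde w)^2\le t^4.$$

Gaussian integration by parts gives $\mathrm E\phi(Z)=\int_0^1u\,\mathrm E[\mathrm{tr}\,H(uZ)]\,du$. Thus $\Gamma(g)=\mathrm Ea(g+\xi)-a(g)$ satisfies $|\Gamma(g)|\le t^2/2$ for every $g$. Also,

$$|\Gamma(g+h)-\Gamma(g)-(\mathrm ED_{g+\xi}-D_g)(h)|\le|h|_0^2.$$

Taking $|h|_0=t$ gives

$$\|\mathrm ED_{g+\xi}-D_g\|\le2t.\tag{A.7}$$

Regard the derivatives as signed measures, and let $F_A(z)=D_{g+\xi(z)}(A)$ for the cells $A$ of a given level. Almost everywhere, $\sum_A|w'\nabla F_A|\le t$ for all sign vectors $w$. Khinchin's inequality then gives $\sum_A\|\nabla F_A\|\le\sqrt3\,t$. For Lipschitz $F$ we have $\mathrm E|F(Z)-\mathrm EF(Z)|\le\sqrt{\pi/2}\,\mathrm E\|\nabla F(Z)\|$ (Pisier, 1986). Sum this over $A$ and let the level increase. By monotone convergence, $\mathrm E\|D_{g+\xi}-\mathrm ED_{g+\xi}\|\le Ct$. With Eq. (A.7), this is the first conclusion.

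Eq. (A.7) also implies $\|\mathrm E\nabla\phi\|\le2t^2$. The Gaussian Poincaré inequality, $\mathrm{Var}\,F\le\mathrm E\|\nabla F\|^2$, then gives $\mathrm E\|\nabla\phi\|^2\le5t^4$ and $\mathrm E\phi^2\le6t^4$. Integration by parts gives

$$\mathrm E(Z'\nabla\phi-\mathrm{tr}\,H)^2=\mathrm E\|\nabla\phi\|^2+\mathrm E\|H\|^2\le6t^4.$$

The second conclusion follows because $a(g+\xi)-a(g)-D_{g+\xi}(\xi)=\phi(Z)-Z'\nabla\phi(Z)$. QED.

*Lemma A.3. Let $\mathscr W$ consist of $k+2$ distinct numbers in $[1,\infty)$ and let $\mu>0$. Define*

$$\sigma_w=\prod_{w'\in\mathscr W,\,w'\ne w}\frac{w'}{w'-w},\qquad \Delta_N=\sum_{w\in\mathscr W}\sigma_we^{-w\mu}\frac{(w\mu)^N}{N!}.$$

*Then $\sum_w\sigma_w=1$ and*

$$\sum_NN|\Delta_N|\le\mu\sum_ww|\sigma_w|\sum_{l>k}\frac{(2w\mu)^l}{l!}.\tag{A.8}$$

*For each $\mu$, the set $\mathscr W$ can be chosen so that $\sum_ww|\sigma_w|\le C$ and $\sum_NN|\Delta_N|\le C\mu e^{-c_*/\mu}$, where $c_*=1/(2e^2)$ and $C$ is absolute.*

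*Proof.* The $\sigma_w$ are the Lagrange weights for evaluation at zero. Hence $\sum\sigma_w=1$ and $\sum\sigma_ww^{l+1}=0$ for $0\le l\le k$. For $N\ge1$,

$$N\Delta_N=\mu\sum_w\sigma_ww\sum_{i\ge0}\frac{(-1)^i(w\mu)^{i+N-1}}{i!\,(N-1)!}.$$

The terms with $l=i+N-1\le k$ cancel. Summing the absolute values of the others by the binomial theorem gives Eq. (A.8).

Take $k=\max(2,\lfloor c_*/\mu\rfloor)$ and $\mathscr W=\{2,3\}\cup\{1^2,2^2,\dots,k^2\}$. Then

$$|\sigma_{i^2}|=\frac6{|i^2-2|\,|i^2-3|}\cdot\frac{2(k!)^2}{(k-i)!\,(k+i)!}\le Ci^{-4}.$$

For $w=2,3$ we have $|\sigma_w|\le3\prod_{i\le k}|1-w/i^2|^{-1}\le C$. Thus $\sum w|\sigma_w|\le C$.

If $c_*/\mu<2$, the last assertion follows from $\sum N|\Delta_N|\le\mu\sum w|\sigma_w|$. Otherwise $2w\mu\le k/e^2$, and the inner sum in Eq. (A.8) is at most $\sum_{l>k}e^{-l}\le e^{-k}$. QED.

*Proof of Theorem 1, upper bounds.* Think of the second half of the data as the start of an infinite i.i.d. sequence. The Poisson subsamples fit in the available data with probability approaching one, so Theorem 3 can be used. This proves Eq. (3) in case (a).

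In case (b), define $\mathscr R(g)=a(g)-a(g_0)-D_g(g-g_0)$. Then

$$\hat\theta-a(g_0)=\mathscr R(\tilde g)+T(\tilde D)-\tilde D(g_0).$$

Apply Theorem 3 conditionally on the first half of the data, and then Eq. (A.4). This gives

$$\hat\theta-a(g_0)=\mathscr R(\tilde g)+O_p\big(\rho_n(D_{g_0})+\tau^{s-d}\|\tilde D-D_{g_0}\|\big).\tag{A.9}$$

Index the subcells used for $\tilde g$ by $k$. There are at most $C\delta^{-1/\alpha}$ of them. By the binomial Chernoff bound, with probability approaching one each contains $N_k\ge c\delta^{-2}$ observations. Condition on regressors $X$ with this property. Then $\tilde g=\sum_k\bar y_k\varphi_k$, where the $\bar y_k$ are the independent trimmed means. The functions $\varphi_k$ depend only on $X$, and $\sum_k|\partial^\lambda\varphi_k(x)|\le C\tau^{-|\lambda|}$. Trimming changes conditional means by at most $C\delta^{3/2}$, and each $\tilde p_A$ reproduces polynomials. Hence $g_1=\mathrm E[\tilde g|X]$ satisfies $|g_1-g_0|_d\le C\tau^{s-d}$.

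We use the following result of Sakhanenko (1985); see also Shao (1995). For independent mean zero variables $V_i$ and $p>2$, there is on a suitable probability space a mean zero normal variable $G$, with the variance of $\sum V_i$, such that $\mathrm E|\sum V_i-G|^p\le C_p\sum\mathrm E|V_i|^p$.

Let $e_k=\bar y_k-\mathrm E[\bar y_k|X]$, with standard deviation $s_k\le C\delta$. The result gives independent standard normal $Z_k$ with

$$\mathrm E|e_k-s_kZ_k|^p\le CN_k^{1-p}\delta^{-p/2}\le C\delta^{3p/2-2}.$$

Taking $p=8+4/\alpha$ and summing over $k$ gives $\max_k|e_k-s_kZ_k|=O_p(\delta^{5/4})$. Therefore $\tilde g=g_1+\xi+e$, where

$$\xi=\sum_kZ_ks_k\varphi_k,\qquad|\xi|_d=O_p(\tau^{s-d}\sqrt{\log n}),\qquad|e|_d=O_p(\delta^{1/4}\tau^{s-d}).$$

In particular, $|\tilde g-g_*|_d<3R/2$ with probability approaching one.

If $s>2d+r/2$, then $\mathscr R(\tilde g)$ and $\tau^{s-d}\|\tilde D-D_{g_0}\|$ are $O_p(\tau^{2(s-d)}\log n)=o_p(n^{-1/2})$. Eq. (3) follows from Eq. (A.9).

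If $d=0$, replace $a(g)$ by $a(g_*+\psi\circ(g-g_*))$. Here $\psi$ is smooth with bounded derivatives, $\psi(t)=t$ for $|t|\le3R/2$, and $\sup|\psi|<2R$. The new functional has a globally Lipschitz derivative and agrees with $a$ on the ball of radius $3R/2$. Lemma A.2 therefore applies, after rescaling, with $t=C\delta$. For $g_2=g_1+\xi$ it gives $\|D_{g_2}-D_{g_1}\|=O_p(\delta)$, and hence $\|\tilde D-D_{g_0}\|=O_p(\delta)$. It also gives

$$\mathscr R(g_2)=[a(g_2)-a(g_1)-D_{g_2}(\xi)]+\mathscr R(g_1)-(D_{g_2}-D_{g_1})(g_1-g_0)=O_p(\delta^2).$$

Finally, $|\mathscr R(\tilde g)-\mathscr R(g_2)|\le C|e|_0(|e|_0+|g_2-g_0|_0)=o_p(\delta^2)$. The quantity $\delta^2=n^{-2\alpha/(1+2\alpha)}$ is at most $n^{-1/2}$ if $\alpha\ge1/2$, and is $o((n\log n)^{-\alpha})$ if $\alpha<1/2$. Eq. (3) again follows from Eq. (A.9). All these bounds are uniform over $\mathscr P$.

Now suppose $D=D_{\bar g}\ne0$. By Theorem 2, $\gamma_n\le C\rho_n(D)$. In case (b) we have just seen that

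$$\tau^{2(s-d)}\le C\gamma_n\le C\rho_n(D).\tag{A.10}$$

Eq. (A.4) then gives $\rho_n(D_{g_0})\le C\rho_n(D)$ on $\mathscr P_n(\bar g)$, and in case (a) $D_{g_0}=D$. This proves the second upper bound. QED.

*Proof of Theorem 1, lower bound.* Take a feasible $h$ with $D(h)\ge\rho_n(D)/2$, and apply Lemma A.1 with $\eta=c_*/2^{r+1}$. By keeping one family of disjoint boxes and changing signs, we obtain functions $h_j$ with $a_j=D(h_j)\ge0$ and $W=\sum a_j\ge c\rho_n(D)$.

Let $\varepsilon>0$ be small. The constants below do not depend on it. For $\zeta_j\in\{-1,0,1\}$ let $g_\zeta=\bar g+\varepsilon^3\sum\zeta_jh_j$. Let the errors be normal with variance $\sqrt{B/3}$. By Lemma A.1, any design satisfying Assumption 1 then gives a member of $\mathscr P_n(\bar g)$. By Eq. (A.10), or by linearity,

$$\Big|a(g_\zeta)-a(\bar g)-\varepsilon^3\sum\zeta_ja_j\Big|\le C\varepsilon^6W.\tag{A.11}$$

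For a function $w(x)\ge1$, consider an experiment in which the regressors form a Poisson process with intensity $2nw(x)$ and the responses have mean $g_\zeta$. Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This is subadditive over products, and

$$H^2(P,P')\le\int\frac{(dP-dP')^2}{dP+dP'}\le2H^2(P,P').\tag{A.12}$$

We construct two priors for $(\zeta,w)$, labeled $+$ and $-$, with the following properties.

(I) With prior probability at least $1-C\varepsilon$, both $\int w\le1/b$ and $\pm\{a(g_\zeta)-a(\bar g)\}\ge\varepsilon^5W/2$.

(II) The two marginal distributions of the data satisfy $H^2\le C\varepsilon$.

Let $\mu_j=2n\,\mathrm{vol}(Q_j)\le2^{r+1}nt_j^r$. Let $G_\pm$ be the distribution of one observation when $x$ is uniform on $Q_j$ and $\zeta_j=\pm1$. Then $H^2(G_+,G_-)\le C\varepsilon^6t_j^{2s}$.

Suppose first that $a_j>\varepsilon^2W$ for some $j$. Take $w=1$, $\zeta_j=\pm1$, and the other coordinates zero. Eq. (A.11) gives (I). Property (II) follows from $\mu_jt_j^{2s}\le Cn\tau^{2s+r}=C$.

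Suppose instead that all $a_j\le\varepsilon^2W$. For each $j$ take the weights of Lemma A.3 with $\mu=\mu_j$. Independently across $j$, let $(w_j,\zeta_j)$ equal $(w,\pm\mathrm{sign}\,\sigma_w)$ with probability $\varepsilon|\sigma_w|$ for each $w\in\mathscr W$, and $(1,0)$ with the remaining probability. Let $w(x)=w_j$ on $Q_j$ and $w(x)=1$ elsewhere.

Then $\mathrm E\int(w-1)\le C\varepsilon$. Also, $\sum\zeta_ja_j$ has mean $\pm\varepsilon W$ and variance at most $C\varepsilon\sum a_j^2\le C\varepsilon^3W^2$. The Markov and Chebyshev inequalities and Eq. (A.11) give (I).

Under either prior the data in different boxes are independent, and the data outside the boxes have the same distribution. Let $P_\pm$ be the distributions of the data in $Q_j$. On the event that the box contains $N$ observations,

$$P_+-P_-=\varepsilon\Delta_N(G_+^N-G_-^N),\qquad P_++P_-\ge\varepsilon|\Delta_N|(G_+^N+G_-^N).$$

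By Eq. (A.12) and Lemma A.3,

$$H^2(P_+,P_-)\le2\varepsilon H^2(G_+,G_-)\sum_NN|\Delta_N|\le C\varepsilon nt_j^{2s+r}\exp\{-\eta/(nt_j^r)\}.\tag{A.13}$$

Summing over $j$ and using Lemma A.1(iii) gives (II).

Finally, let $\tilde\theta$ be any estimator. Let $\bar p$ be the supremum over $\mathscr P_n(\bar g)$ of the probability that its error is at least $\varepsilon^5W/2$. The Poisson sample has at least $n$ points with probability at least $1-2/n$. In that event choose $n$ of them at random. Given $(\zeta,w)$ they are i.i.d. with design density $w/\int w$, which is at least $b$ on the event in (I).

Decide in favor of $+$ if $\tilde\theta\ge a(\bar g)$. By (I), the two error probabilities add up to at most $2\bar p+C\varepsilon+4/n$. By (II), they add up to at least $1-C\sqrt\varepsilon$. Hence $\bar p\ge1/3$ for a small fixed $\varepsilon$ and large $n$, which is Eq. (4). QED.

*Proof of Theorem 4.* By Theorem 1, the estimator exists if and only if $\rho_n(D)=O(n^{-1/2})$. Under Assumption 4, $D$ is continuous for $|\cdot|_0$ and $\omega_n(D)\le C/\sqrt n$. If $\alpha\ge1/2$, Theorem 2 with $L=1$ gives $\rho_n(D)\le C/\sqrt n$. If $\alpha<1/2$, taking $L=(1/2-\alpha)\log n$ gives $\rho_n(D)\le C(n\log n)^{-\alpha}$, which matches the lower bound in Theorem 2.

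Conversely, suppose $\rho_n(D)\le C/\sqrt n$. Theorem 2 implies $\alpha\ge1/2$. For a polynomial $h$ with $\int h^2\le1$, the function $h/\sqrt n$ is feasible for large $n$, so $D(h)\le C$. The Riesz representation theorem and the density of polynomials give Assumption 4. QED.

*Proof of Theorem 5.* Decompose a feasible $h$ by Lemma A.1 with $\eta=1$, so that $D(h)\le C\sum t_j^s|D|(Q_j)$. Separate the terms with $t_j\le u$. For the others use the Cauchy–Schwarz inequality and Lemma A.1(iii). This gives

$$D(h)\le Cu^s+Ce^{1/(2nu^r)}\Big\{\frac1n\sum_{t_j>u}t_j^{-r}|D|(Q_j)^2\Big\}^{1/2}.\tag{A.14}$$

Under Assumption 5 the sum is at most $Cu^{k-r}$. If $s\ge k/2$, take $u=n^{-1/(2s+r-k)}$. Then $nu^r\ge1$, and the bound is $Cu^s$. If $s<k/2$, take $u^r=1/(\beta n\log n)$ with $0<\beta<(k-2s)/r$. The second term is then $o(u^s)$.

The lower bound for $s<k/2$ is in Theorem 2. For $s\ge k/2$, take the first choice of $u$. Let $\chi_u$ be a smoothed indicator that is one on the support of $D$ and zero outside its $u$-neighborhood, with $|\chi_u|_j\le C_ju^{-j}$. With $h_0$ as in the proof of Theorem 2, the function $cu^s\chi_uh_0$ is feasible. Thus $\rho_n(D)\ge cu^sD(h_0)$.

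For a general measure, $\rho_n(D)\le C\delta$ by Eq. (A.4). If $D$ has an atom at $z$, the feasible functions $\pm c\delta\chi((x-z)/\tau)$ give $\rho_n(D)\ge c\delta$ for large $n$. If it has none, then $\sup_z|D|(Q(z,C\tau))\to0$ by compactness. Eq. (A.14) with $u=\varepsilon\tau$ then gives $\rho_n(D)/\delta\le C\varepsilon^s+o(1)$ for every $\varepsilon>0$. QED.

*Proof of Theorem 6.* Suppose first that $\alpha\ge1/2$ or $\omega_n(D)\ge n^{-\alpha}$. Theorem 2 and $\omega_n(D)\ge c/\sqrt n$ give $\rho_n(D)\le C\omega_n(D)$. Choose $h$ with $\|h\|_s\le1$, $n\int h^2\le1$ and $W=D(h)\ge\omega_n(D)/2$. It is feasible, so $|h|_0\le C\delta$. The functions $\bar g\pm\varepsilon^3h$, with the uniform design, satisfy (I) and (II). This gives Eq. (4).

In the remaining case $\alpha<1/2$ and $\rho_n(D)\le Cn^{-\alpha}$. We may take $\beta$ so small that $\delta^2\le n^{-\alpha-\beta}$. Define $t$ by $t^s=n^{-\alpha-\beta}$. Decompose $t^sh_0$ as in Lemma A.1, using the constant radius $t$. Properties (i) and (ii) hold, and one family has $W\ge ct^s$, so Eq. (A.11) holds.

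Repeat the proof of the lower bound with $\mathscr W$ equal to any $k+2$ distinct points of $[1,1/b]$, where $k\ge\alpha/\beta$ is fixed. Every resulting design density lies between $b$ and $1/b$, and $\sum w|\sigma_w|$ is a constant. Only the last inequality in Eq. (A.13) changes. Since $\mu_j\le Cn^{-\beta/\alpha}$ and $\sum\mu_j\le2n$, Eq. (A.8) bounds the total squared Hellinger distance by $C\varepsilon\sum_j\mu_j^{k+2}\le C\varepsilon$. The resulting lower bound is $ct^s\ge cn^{-\beta}\rho_n(D)$. QED.

## References

Aronow, P.M., Lopatto, P., 2026. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Belloni, A., Chernozhukov, V., Chetverikov, D., Kato, K., 2015. Some new asymptotic theory for least squares series: Pointwise and uniform results. Journal of Econometrics 186, 345–366.

Bickel, P.J., Ritov, Y., 1988. Estimating integrated squared density derivatives: Sharp best order of convergence estimates. Sankhyā A 50, 381–393.

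Chang, W., Kuchibhotla, A.K., 2026. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Chen, X., Christensen, T.M., 2015. Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. Journal of Econometrics 188, 447–465.

Chen, X., Gao, W.Y., 2025. Thin sets are not equally thin: Minimax learning of submanifold integrals. arXiv:2507.12673.

Donoho, D.L., 1994. Statistical estimation and optimal recovery. Annals of Statistics 22, 238–270.

Donoho, D.L., Liu, R.C., 1991. Geometrizing rates of convergence, III. Annals of Statistics 19, 668–701.

Good, I.J., Toulmin, G.H., 1956. The number of new species, and the increase in population coverage, when a sample is increased. Biometrika 43, 45–63.

Hausman, J.A., Newey, W.K., 1995. Nonparametric estimation of exact consumers surplus and deadweight loss. Econometrica 63, 1445–1476.

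Newey, W.K., 1997. Convergence rates and asymptotic normality for series estimators. Journal of Econometrics 79, 147–168.

Newey, W.K., Robins, J.M., 2018. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Orlitsky, A., Suresh, A.T., Wu, Y., 2016. Optimal prediction of the number of unseen species. Proceedings of the National Academy of Sciences 113, 13283–13288.

Pisier, G., 1986. Probabilistic methods in the geometry of Banach spaces. In: Probability and Analysis, Lecture Notes in Mathematics 1206. Springer, Berlin, pp. 167–241.

Robins, J., Li, L., Tchetgen, E., van der Vaart, A., 2008. Higher order influence functions and minimax estimation of nonlinear functionals. IMS Collections 2, 335–421.

Robins, J., Tchetgen Tchetgen, E., Li, L., van der Vaart, A., 2009. Semiparametric minimax rates. Electronic Journal of Statistics 3, 1305–1321.

Sakhanenko, A.I., 1985. Estimates in the invariance principle (in Russian). Trudy Instituta Matematiki, Novosibirsk 5, 27–44.

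Shao, Q.-M., 1995. Strong approximation theorems for independent random variables and their applications. Journal of Multivariate Analysis 52, 107–130.

van der Vaart, A., 1991. On differentiable functionals. Annals of Statistics 19, 178–204.

Wu, Y., Yang, P., 2019. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Annals of Statistics 47, 857–883.

Zeng, Z., Balakrishnan, S., Han, Y., Kennedy, E.H., 2024. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
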